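# Pointwise Robust Estimation in Regression with a Rough Scale Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $f(x_0)$ in the regression $Y_i=f(X_i)+\sigma(X_i)\xi_i$, where the noise is symmetric, unimodal and possibly heavy-tailed. We ask whether the smoothness of the unknown scale $\sigma$ can change the rate for $f$, and we show that it can. Let $f$ be $\beta$-Hölder and let $\ln\sigma$ be $\gamma$-Hölder, with $\gamma<\beta$. We find the minimax rate, up to constants, for every such noise density that is regular near zero and near infinity. If the density has a jump, the rate is $n^{-\frac{\beta}{2\beta+d}\cdot\frac{2\gamma+d}{\gamma+d}}$, strictly between the regular rate and the homoscedastic one. For jumps, edges and cusps, one estimator adapts to $\beta$, $\gamma$ and the noise. It pays a logarithmic factor, which we prove to be exact.

**Key words:** adaptation, heteroscedastic regression, irregular noise, Lepski's method, minimax estimation, pointwise estimation.

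**AMS subject classification:** Primary 62G08; secondary 62G20, 62G35.

## 1 Introduction

Suppose that we observe
$$Y_i=f(X_i)+\sigma(X_i)\,\xi_i,\qquad \sigma=e^{s},\qquad i=1,\dots,n. \tag{1}$$
The $X_i$ are uniform on $[0,1]^d$, the $\xi_i$ have density $g$, and all these variables are independent. Throughout, $g$ is symmetric and nonincreasing on $\mathbb R_+$. No moments are assumed. The unknown functions $f$ and $s$ have Hölder smoothness $\beta$ and $\gamma$, and the target is $f(x_0)$.

**Motivation.** Chichignoud [4] obtained the rate $n^{-\beta/(2\beta+d)}$ with local polynomial M-estimators, for symmetric unimodal errors whose law changes from one observation to the next. By Khintchine's theorem, such an error is a uniform variable of random width. That model is therefore one of uniform noise with a completely irregular scale. For uniform noise with a constant scale, the rate is $n^{-\beta/(\beta+d)}$ (cf. [12]). What happens in between, and what happens for other densities?

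For regular noise, the scale affects only constants (Efromovich [8]; see also Zhao and Yang [20]). Chichignoud and Lederer [5] and Young, Shah and Samworth [19] improve these constants by learning the contrast. Wang, Brown, Cai and Levine [18] study the opposite effect, that of a rough mean on the estimation of the scale. For irregular noise, faster rates are known when the errors are identically distributed; see Jirak, Meister and Reiß [12], Baraud, Birgé and Sart [1], and, in parametric models, Compton and Valiant [7] and Compton and Schramm [6]. We know of no earlier result in which the smoothness of the scale enters the minimax rate for the mean.

**Minimax Estimation.** Put
$$H(t)=\int_0^\infty\Big(\sqrt{g(z)}-\sqrt{g(ze^t)}\Big)^2dz .$$
This has the order of the squared Hellinger distance between $\xi$ and $e^t\xi$. Define $\Delta_n$ and $N$ by
$$n\,\Delta_n^{d/\gamma}H(\Delta_n)=1,\qquad N=\Delta_n^{-2-d/\gamma}. \tag{2}$$
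Thus $\Delta_n$ is the height at which a $\gamma$-Hölder bump in $s$ becomes detectable. For $\gamma<\beta$, Theorem 1 shows that the minimax rate is $\varphi_n=N^{-\beta/(2\beta+d)}$. Equivalently,
$$\varphi_n^{\,2+d/\beta}=\Delta_n^{\,2+d/\gamma},$$
a relation in which the noise density no longer appears.

The closest earlier results concern linear functionals of a support boundary (Korostelev and Tsybakov [13], Gayraud [9], Reiß and Selk [16]). For uniform noise and $d=1$, our $N^{-1/2}$ has the order of their rate $n^{-(\gamma+1/2)/(\gamma+1)}$. Their lower bounds randomize the boundary whose integral is the target. In (1) the target is smooth and the two edges carry the same rough function, which might be expected to cancel. A different lower bound is therefore needed. Moreover, the irregularities of $g$ may lie anywhere inside its support, away from the mode.

**Adaptive Estimation.** Theorem 2 gives an estimator that uses neither $\beta$, $\gamma$, $g$ nor the Hölder radii. It attains $(\ln n/n)^{\beta/(2\beta+d)}$ for every $g$. When $g$ has a jump, an edge or a cusp, it attains $(\ln n/N)^{\beta/(2\beta+d)}$. Theorem 3 shows that the logarithm is necessary even when $g$ and $\gamma$ are known.

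**Exponential Inequality.** We replace the derivative of the contrast by an odd score that depends on the position $x$ and is learned on half of the sample. Splitting the sample to learn an odd score is a classical device (Bickel [2]), and tests of symmetry on intervals are used in [7]. As in the proof of Lemma 1 of [4], unimodality fixes the sign of the expected score. Our tests are therefore valid whichever score is learned.

The lower bound uses both shape assumptions. After averaging over a prior on $s$, symmetry makes the Fisher information of the dependent errors diagonal. Unimodality then bounds its diagonal entries.

**Perspectives.**

- The score is found by searching an exponentially large net. A fast algorithm would be useful.
- Theorem 1 excludes densities with a pole at the origin.
- If the irregularity of $g$ is spread over many points, Theorem 2 may need to know $g$ to reach the optimal rate.

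Section 2 constructs the tests. Sections 3 and 4 contain the minimax and adaptive results, and Section 5 gives examples. The main proofs are in Section 6, and the lemmas are proved in the Appendix.

## 2 Exponential inequality for local score tests

Fix an integer $b\ge\beta\vee\gamma$. The positive constants $c,C$ depend only on $g,d,b,\beta,\gamma$, the Hölder radius $L$ and the power $r$ of the risk. A *dyadic* number is an integer power of 2. We take $g$ left-continuous on $(0,\infty)$.

**Construction.** A *shape* of mesh $\Delta$ is an odd function $\chi$ that equals a constant $\chi_j\in[0,1/10]$ on each interval $(j\Delta,(j+1)\Delta]$, $j\ge0$. Its *widening* $\chi^*$ is the shape with heights $\chi_j^*=\max_{|l-j|\le4}\chi_l$.

A *tuning* consists of numbers $\Delta,\lambda\in(0,1]$ and $B,R\ge1$, and a finite set $\mathcal X$ of shapes of mesh $\Delta$. On a cube $Q\subset[0,1]^d$, consider the $C^b$ functions bounded by $B$ whose derivatives of order $b$ are bounded by $R$. Let $\mathcal N$ be a smallest subset of this class that is a $\Delta/B$-net for it in the sup-norm.

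Split the sample into two disjoint parts $I_1,I_2$ of size $n_1=\lfloor n/2\rfloor$, and put $\Gamma(v)=v-2v^2$. For a polynomial $P$ and a sign $\omega=\pm1$, define the residuals
$$\varepsilon_i(s')=\omega\, e^{-s'(X_i)}\big(Y_i-P(X_i)\big).$$
Let $(\hat\chi,\hat s)$ maximize over $\mathcal X\times\mathcal N$ the criterion
$$S(\chi,s')=\sum_{i\in I_1:\,X_i\in Q}\Gamma\big(\chi(\varepsilon_i(s')+\Delta)\big).$$
This selects the score that best detects an artificial shift of size $\Delta$. The test statistic is
$$T(Q,\omega,P)=\sum_{i\in I_2:\,X_i\in Q}\Gamma\big(\lambda\hat\chi^*(\varepsilon_i(\hat s))\big).$$

**Exponential inequality.** For a random variable $\zeta$, write $J_k(\chi,\zeta)=\mathbb E[\chi(\zeta)-k\chi^2(\zeta)]$. The *efficacy* of a shape is
$$\mathcal E(\chi)=\inf\big\{J_3(\chi,e^\eta\xi+t):\ |\eta|\le2\Delta/B,\ \ \Delta\le t\le3\Delta/2\big\}.$$

**Proposition 1.** *Let $u>0$ and $T=T(Q,\omega,P)$.*

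*(a) If $\omega(f-P)\le0$ on $Q$, then $\mathbb P(T\ge u)\le e^{-u}$, for every scale function and every tuning.*

*(b) Suppose that some element of $\mathcal N$ is within $2\Delta/B$ of $s$ on $Q$, and that*
$$500e^B\lambda\Delta\le\omega(f-P)\le e^{-B}\Delta/2\quad\text{on }Q.$$
*If $m=n_1|Q|\max_{\chi\in\mathcal X}\mathcal E(\chi)$ is positive, then*
$$\mathbb P(T<u)\le(1+|\mathcal X||\mathcal N|)\,e^{-m/4}+e^{u-6\lambda^2m}.$$

**Remark 1.** The entropy of the net is compared with $m$, and not with the much smaller $\lambda^2m$. This is why $f$ can be located far more precisely than $s$.

**Brackets.** For dyadic $h\le1$, let $V_h\subset[0,1]^d$ be nested cubes of side $h$ that contain $x_0$. Write $\|\cdot\|_h$ for the sup-norm on $V_h$. All polynomials have degree at most $b$.

By equivalence of norms, $\|\nabla P\|_h\le C\|P\|_h/h$. So there is an integer $q=q(b,d)$ such that, if $V_h$ is cut into $q^d$ equal subcubes, every polynomial $P$ satisfies
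$$\omega P\ge\|P\|_h/2\quad\text{on some subcube, for some sign }\omega. \tag{3}$$
A *bracket* is a triple $(h,P,\delta)$ with $\delta>0$. It is *confirmed at level $u$* if $T(Q,\omega,P-\omega\delta)\ge u$ for all $q^d$ subcubes $Q$ and both signs $\omega$.

## 3 Minimax Results on $\mathbb H(\beta,L)\times\mathbb H(\gamma,L)$

**Preliminaries.**

**Definition 1.** Let $k$ be the largest integer below $\beta$, so that $k<\beta\le k+1$. The class $\mathbb H(\beta,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$.

For $r\ge1$, the maximal risk of an estimator $\tilde f$ is
$$R_{n,r}[\tilde f]=\sup_{f\in\mathbb H(\beta,L)}\ \sup_{s\in\mathbb H(\gamma,L)}\mathbb E_{f,s}|\tilde f-f(x_0)|^r .$$

**Assumption 1.** For some $A\ge1$, the density $g$ is Lipschitz on $[0,1/A]$, and $\sqrt g$ is locally absolutely continuous on $[A,\infty)$ with $\int_A^\infty z^2\,[(\sqrt g)'(z)]^2dz<\infty$.

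Between $1/A$ and $A$, only monotonicity is required. Enlarging $A$, we may assume that it is an integer, that $g(1/A)>0$ and that $g(A)<g(0)$.

The function $H$ is continuous and nondecreasing. The triangle inequality in $L^2$ and the bound $(\sqrt x-\sqrt y)^2\le|x-y|$ give
$$\tfrac12(1-e^{-t/2})^2\le H(t)\le t/2,\qquad H(2t)\le4H(t). \tag{4}$$
Hence (2) has a unique solution, and $cn\le N\le n^2$ for large $n$.

**Upper and lower bounds.**

**Theorem 1.** *Let $g$ be known and satisfy Assumption 1. Let $0<\gamma<\beta$ and $L>0$. There is an estimator $\hat f$ such that, for large $n$, all $f\in\mathbb H(\beta,L)$ and all $s\in\mathbb H(\gamma,L)$,*
$$\mathbb P_{f,s}\Big(|\hat f-f(x_0)|>C(u/N)^{\frac{\beta}{2\beta+d}}\Big)\le Ce^{-u},\qquad1\le u\le\ln^2n. \tag{5}$$
*Moreover, for every $r\ge1$ and large $n$,*
$$c\,\varphi_n^r\le\inf_{\tilde f}R_{n,r}[\tilde f]\le R_{n,r}[\hat f]\le C\varphi_n^r,\qquad\varphi_n=N^{-\frac\beta{2\beta+d}} .$$

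**Remark 2.** The gain can vanish without symmetry. Let $\xi+1$ be standard exponential. The pairs $(f,\sigma)=(0,1)$ and $(\eta,1+\eta)$ give the same edge and a Kullback divergence $O(\eta^2)$ per observation. Taking for $\eta$ a smooth bump shows that no rate faster than $n^{-\beta/(2\beta+d)}$ is possible, although the density has a jump.

## 4 Selection of the Bandwidth and the Score

The next definition is in the spirit of Ibragimov and Has'minskii [11].

**Definition 2.** The density $g$ has a *singularity of order* $\alpha\in[1,2)$ if, for some $z_0>0$,
$$\liminf_{t\downarrow0}\ t^{-(\alpha-1)/2}\Big(\sqrt{g(z_0-t)}-\sqrt{g(z_0+t)}\Big)>0 .$$

**Construction of the adaptive estimator.** Let $\mathbb D$ be the set of dyadic numbers in $[n^{-b-2},n^{b+2}]$. We use all tunings with $\Delta,\lambda,B,R\in\mathbb D$. The set $\mathcal X$ consists of the shapes with a single nonzero height $\chi_j\in\mathbb D$, where $j\Delta\le B$.

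We use all brackets with $h,\delta\in\mathbb D$ whose polynomial, written in powers of $x-x_0$, has coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Put
$$u_n=\ln\#\{\text{pairs of a bracket and a tuning}\}+2r\ln n,$$
so that $u_n\asymp\ln n$. Let $\mathcal C$ be the set of brackets confirmed at level $u_n$ by at least one tuning.

In the manner of Lepski [15] and Goldenshluger and Lepski [10], choose $(\hat h,\hat P,\hat\delta)\in\mathcal C$ to minimize
$$\mathrm{crit}(h,P,\delta)=2\delta+\max_{(h',P',\delta')\in\mathcal C,\ h'\le h}\big(|P(x_0)-P'(x_0)|-2\delta-2\delta'\big)_+ .$$
Set $\hat f^*=\hat P(x_0)$, or $\hat f^*=0$ if $\mathcal C$ is empty. The only inputs to this procedure are $b$ and $r$.

**Main Result.** We distinguish three cases.

- **(A)** $g$ satisfies Assumption 1 and is known, the shape $\chi^g$ of Lemma 2 below is added to $\mathcal X$, and $N$ is given by (2).
- **(B)** $g$ is unknown and has a singularity of order $\alpha$, and $N=n^{(2\gamma+d)/(\alpha\gamma+d)}$.
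- **(C)** $g$ is unknown and arbitrary, and $N=n$.

**Theorem 2.** *Let $0<\gamma<\beta\le b$ and $L>0$. In each of the three cases,*
$$\limsup_{n\to\infty}\ \phi_n^{-r}R_{n,r}[\hat f^*]<\infty,\qquad\phi_n=\Big(\frac{\ln n}{N}\Big)^{\frac{\beta}{2\beta+d}} .$$

The next result is the analogue for model (1) of the bounds of Lepski [15] and Brown and Low [3].

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that an estimator $\tilde f$ satisfies, for some $\eta>0$ and all large $n$,*
$$\sup_{s\in\mathbb H(\gamma,L)}\mathbb E_{0,s}|\tilde f|^r\le n^{-\eta}\varphi_n^r .$$
*Then $\liminf_n\phi_n^{-r}R_{n,r}[\tilde f]>0$, with $N$ given by (2).*

**Remark 3.** The hypothesis holds for every estimator that is minimax up to logarithms for some smoothness $\beta'>\beta$. So $\phi_n/\varphi_n$ is the exact price of adaptation.

## 5 Application: jumps, edges and cusps

A singularity of order $\alpha$ implies $H(t)\ge ct^\alpha$ for small $t$, as one sees by integrating over $[z_0e^{-2t/3},z_0e^{-t/3}]$. Theorems 1 to 3 therefore give the following.

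**Corollary 1.** *Let $g$ satisfy Assumption 1, have a singularity of order $\alpha$, and satisfy $H(t)\le Ct^\alpha$. For $\gamma<\beta\le b$, the minimax rate is*
$$n^{-\frac{\beta}{2\beta+d}\cdot\frac{2\gamma+d}{\alpha\gamma+d}} .$$
*The estimator $\hat f^*$, which does not use $g$, attains it up to the factor $(\ln n)^{\beta/(2\beta+d)}$. This factor is necessary in the sense of Theorem 3.*

The corollary covers the following densities.

| Noise density | $\alpha$ |
|---|---|
| any density with a jump that satisfies Assumption 1, such as a uniform law with Cauchy outliers | $1$ |
| $g\propto(1-z^2)_+^p$, $\ 0<p<1$ | $1+p$ |
| the same with $p<1/2$, mixed with a Cauchy density | $1+2p$ |

In the first row, the upper bound on $H$ is (4). In the other rows, $|(\sqrt g)'(z)|\le C|1-z|^{(\alpha-3)/2}$ near $1$, which gives $H(t)\le Ct^\alpha+Ct^2\int_t^1x^{\alpha-3}dx\le Ct^\alpha$.

As $\gamma\downarrow0$, the exponent tends to $\beta/(2\beta+d)$, that of [4]. As $\gamma\uparrow\beta$, it tends to the homoscedastic exponent $\beta/(\alpha\beta+d)$. For a jump with $d=1$, $\beta=2$ and $\gamma=1$, the rate is $n^{-3/5}$, between $n^{-2/5}$ and $n^{-2/3}$. For Gaussian, Laplace and Cauchy noise, $H(t)\asymp t^2$ and $N\asymp n$, so $\gamma$ plays no role.

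## 6 Proofs of Main Results: Exponential Inequalities, Upper and Lower Bounds

### 6.1 Proof of Proposition 1

**Auxiliary lemma.** A shape that detects one shift of size about $\Delta$ detects all smaller shifts once it is widened.

**Lemma 1.** *Let $\zeta$ have a symmetric unimodal density and let $\chi$ be a shape of mesh $\Delta$. If $t,t_0\in(0,2\Delta]$ and $0<\lambda\le t/(500\Delta)$, then*
$$J_3(\lambda\chi^*,\zeta+t)\ge27\lambda^2J_1(\chi,\zeta+t_0).$$

**Proof of Proposition 1.** For $|v|\le1/10$ we have $|\Gamma(v)|\le1.2|v|$, and so $e^{\pm\Gamma(v)}\le1\pm\Gamma(v)+v^2$. That is,
$$e^{\Gamma(v)}\le1+v-v^2,\qquad e^{-\Gamma(v)}\le1-v+3v^2. \tag{6}$$
Given $X_i=x$, the residual $\varepsilon_i(s')$ has the law of $\zeta_x+t(x)$, where
$$\zeta_x=e^{s(x)-s'(x)}\xi,\qquad t(x)=\omega e^{-s'(x)}(f-P)(x).$$

(a) Let $\psi$ be a shape and let $g_x$ be the density of $\zeta_x$. For $t\le0$,
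$$\mathbb E\psi(\zeta_x+t)=\int_0^\infty\psi(z)\,[g_x(z-t)-g_x(z+t)]\,dz\le0 .$$
Conditioning on the first part of the sample and using (6), we get $\mathbb Ee^T\le1$. Markov's inequality gives (a).

(b) Here $500\lambda\Delta\le t(x)\le\Delta/2$ for every $s'\in\mathcal N$. Let $\chi_0$ maximize the efficacy and let $s_0\in\mathcal N$ approximate $s$. By (6), $\mathbb Ee^{-S(\chi_0,s_0)}\le e^{-m}$. So $S(\chi_0,s_0)\ge m/2$, except with probability $e^{-m/2}$.

Call a pair $(\chi,s')$ *weak* if
$$n_1\int_QJ_1(\chi,\zeta_x+t(x)+\Delta)\,dx<m/4 .$$
For a weak pair, (6) gives $\mathbb P(S(\chi,s')\ge m/2)\le e^{-m/4}$. Hence $(\hat\chi,\hat s)$ is weak with probability at most $(1+|\mathcal X||\mathcal N|)e^{-m/4}$.

If it is not weak, Lemma 1 applied at each $x$ gives
$$n_1\int_QJ_3(\lambda\hat\chi^*,\zeta_x+t(x))\,dx\ge6\lambda^2m .$$
By (6), the conditional expectation of $e^{-T}$ is then at most $e^{-6\lambda^2m}$. Markov's inequality completes the proof. ∎

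### 6.2 Proof of the upper bound in Theorem 1

**Auxiliary lemmas.**

**Lemma 2.** *There is a dyadic constant $B\ge L+1$ for which the following holds.*

*(A) Under Assumption 1, for every small $\Delta$ there is a shape $\chi^g$ with $\mathcal E(\chi^g)\ge cH(\Delta)$.*

*(B) If $g$ has a singularity of order $\alpha$, then for every small $\Delta$ there is a shape with $\mathcal E(\chi)\ge c\Delta^\alpha$.*

*(C) For any $g$, there is a dyadic $\Delta\le1$ and a shape with $\mathcal E(\chi)>0$.*

*In (B) and (C), the shape has a single nonzero height $\chi_j$. This height is dyadic and at least $c\sqrt\Delta$, and $j\Delta\le B$.*

**Lemma 3.** *Fix $B\ge L+1$. For every $\Delta\le1$ there is a dyadic $R\asymp\Delta^{1-b/\gamma}$ such that, on every cube $Q$, each $s\in\mathbb H(\gamma,L)$ is within $2\Delta/B$ of an element of $\mathcal N$, and*
$$\ln|\mathcal N|\le C\big(|Q|\Delta^{-d/\gamma}+\ln(2/\Delta)\big).$$

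Let $P_f$ be the Taylor polynomial of $f$ at $x_0$, and let $b_h=\|f-P_f\|_h$. Fix $C_1\ge1$ such that $b_h\le C_1h^\beta/4$ for all $f\in\mathbb H(\beta,L)$. Call a bracket *wrong* if $\|P-P_f\|_h>2\delta+2b_h$.

**Lemma 4.** *(a) For any tuning, a wrong bracket is confirmed at level $u$ with probability at most $e^{-u}$.*

*(b) Let $\gamma<\beta$. In each of the cases (A), (B), (C), there is $c_1\in(0,1]$ such that the following holds for large $n$. Suppose that*
$$1\le hN^{1/(2\beta+d)}\le\ln^3n,\qquad C_1h^\beta\le\delta\le2C_1h^\beta,\qquad u\le c_1Nh^{2\beta+d}.$$
*Then one of the tunings of Section 4, chosen independently of $f$ and $s$, confirms any given bracket with $\|f-P\|_h\le\delta/2$ at level $u$ with probability at least $1-Ce^{-u}$.*

**Proof of the upper bound.** We refine the estimate by successive tests, following Le Cam [14]. Let $h_0$ be the smallest dyadic number with $c_1Nh_0^{2\beta+d}\ge1$. Put
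$$h_k=2^kh_0,\qquad\delta_k=C_1h_k^\beta,\qquad u_k=2^{k(2\beta+d)},\qquad0\le k\le\bar k,$$
where $\bar k$ is the first index with $u_{\bar k}\ge2\ln^2n$.

Let $\mathcal P_k$ be a maximal $\delta_k/4$-separated set of polynomials for the norm $\|\cdot\|_{h_k}$. A ball of radius $\rho\delta_k$ contains at most $(1+8\rho)^{C}$ of its points. We say that $P\in\mathcal P_k$ is confirmed if $(h_k,P,\delta_k)$ is confirmed at level $u_k$, with the tuning of Lemma 4(b) in case (A).

Let $\hat P_{\bar k}$ be a confirmed element of $\mathcal P_{\bar k}$ of norm at most $L+1$, or $0$ if there is none. For $k<\bar k$, let $\hat P_k$ be a confirmed element of $\mathcal P_k$ with $\|\hat P_k-\hat P_{k+1}\|_{h_k}\le3\delta_{k+1}$. If there is none, set $\hat P_k=\hat P_{k+1}$. Finally, let $\hat f$ be $\hat P_0(x_0)$ truncated to $[-L,L]$.

Choose $P_k^\circ\in\mathcal P_k$ within $\delta_k/4$ of $P_f$. Let $E_k$ be the event that $P_k^\circ$ is confirmed and that no wrong $P\in\mathcal P_k$ with $\|P-P_f\|_{h_k}\le6\delta_{k+1}$ is confirmed. For $k=\bar k$, replace this ball by $\|P\|_{h_k}\le L+1$. The balls contain at most $C$ points for $k<\bar k$, and at most $n^C$ points for $k=\bar k$. Lemma 4 therefore gives $\mathbb P(E_k^c)\le Ce^{-u_k/2}$.

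On $\bigcap_{l\ge k}E_l$ we have $\|\hat P_k-P_f\|_{h_k}\le\frac52\delta_k$, by downward induction. Indeed, the bound at step $k+1$ makes $P^\circ_k$ eligible and places every eligible polynomial in the above ball. On this event,
$$|\hat f-f(x_0)|\le\tfrac52\delta_k+3\sum_{l\le k}\delta_l\le C\delta_k .$$
Taking the first $k$ with $u_k\ge2u$ proves (5). Since the error never exceeds $2L$, integrating (5) gives $R_{n,r}[\hat f]\le C\varphi_n^r$. ∎

### 6.3 Proof of Theorem 2

Let $h_*$ be the smallest dyadic number with $c_1Nh_*^{2\beta+d}\ge u_n$. Choose a dyadic $\delta_*\in[C_1h_*^\beta,2C_1h_*^\beta]$. Then $\delta_*\asymp\phi_n\ge1/n$. Rounding the coefficients of $P_f$ gives a polynomial $P_*$ of the grid with $\|f-P_*\|_{h_*}\le\delta_*/2$.

By Lemma 4, with probability at least $1-Cn^{-2r}$ the set $\mathcal C$ contains $(h_*,P_*,\delta_*)$ and no wrong bracket. On this event, every element of $\mathcal C$ satisfies
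$$|P(x_0)-f(x_0)|\le2\delta+2b_h .$$
Since $b_h$ is nondecreasing in $h$, the minimal value $\widehat{\mathrm{crit}}$ is at most $\mathrm{crit}(h_*,P_*,\delta_*)\le2\delta_*+4b_{h_*}$.

If $\hat h\le h_*$, the error is at most $\widehat{\mathrm{crit}}+2b_{h_*}$. If $\hat h>h_*$, then $|\hat P(x_0)-P_*(x_0)|\le\widehat{\mathrm{crit}}+2\delta_*$. In both cases,
$$|\hat f^*-f(x_0)|\le6\delta_*+6b_{h_*}\le C\phi_n .$$
The complementary event contributes at most $C(2n)^rn^{-2r}\le C\phi_n^r$ to the risk. ∎

### 6.4 Proof of the lower bound in Theorem 1 and of Theorem 3

**Notations.** Let $K:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. Put $\ell=\Delta_n^{1/\gamma}$ and $\Delta=c_0\Delta_n$. Consider the random scale
$$s(x)=\Delta\sum_{j\in\mathbb Z^d}U_j\,K(x/\ell-j),$$
where the $U_j$ are independent with density $\pi(a)\propto(1-a^2)^8$ on $[-1,1]$. For a small constant $c_0\le1$, every realization lies in $\mathbb H(\gamma,L)$.

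For $\ell\le h\le1$, let $f_\theta(x)=\theta K((x-x_0)/h)$. It lies in $\mathbb H(\beta,L)$ when $|\theta|\le c_2h^\beta$. Let $\bar{\mathbb P}_\theta$ be the law of the data under $f_\theta$, averaged over $s$. Put $\mathsf k=(4h/\ell)^d$.

**Proposition 2.** *For large $n$ and every event $\mathcal A$, the function*
$$\theta\longmapsto\Big(\ln\frac{2}{\bar{\mathbb P}_\theta(\mathcal A)\vee\mathsf k^{-1}}\Big)^{1/2}$$
*is Lipschitz with constant $C\sqrt{Nh^d}$.*

The proof uses one more lemma. Write $X=(X_i)$ and $e=(e_i)$, where $e_i=\sigma(X_i)\xi_i$. Let $\Lambda$ be the density of $e$ given $X$. Let $\Lambda_j$ be its density given $X$ and all the coefficients except $U_j$.

*Cell $j$* is the cube $\ell(j+[-\frac12,\frac12)^d)$, and *patch $j$* is the cube $\ell(j+(-1,1)^d)$. For $X_i$ in cell $j$, put $Z_i=\partial_i\ln\Lambda_j(e)$. Define
$$W_j=\Delta^2\sum_{i:\,X_i\in\text{cell }j}Z_i^2,\qquad M_j=H(\Delta)\,\#\{i:X_i\in\text{patch }j\}.$$

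**Lemma 5.** *If $X_i$ is in cell $j$, then $\Lambda_j$ is absolutely continuous in $e_i$ and $\int|\partial_i\Lambda_j|\le C$. Moreover, $\mathbb E[W_j^2\mid X]\le Ce^{CM_j}$.*

**Proof of Proposition 2.** By Lemma 5, $\Lambda\in W^{1,1}(\mathbb R^n)$, and $\bar Z_i:=\partial_i\ln\Lambda(e)=\mathbb E[Z_i\mid X,e]$. Put $K_i=K((X_i-x_0)/h)$. Under $\bar{\mathbb P}_\theta$, the responses are $e_i+\theta K_i$. So $p(\theta)=\bar{\mathbb P}_\theta(\mathcal A)$ is absolutely continuous, and
$$p'(\theta)=-\mathbb E\big[\mathbf 1_{\mathcal A}\big(X,(e_i+\theta K_i)_i\big)\,Z\big],\qquad Z=\sum_iK_i\bar Z_i . \tag{7}$$

*Step 1: the score is a Rademacher sum.* The density $\Lambda$ is even in each coordinate. So, given $X$ and all the $|e_i|$, the signs of the $e_i$ are independent and uniform. Also, $\bar Z_i$ is odd in $e_i$ and even in the other coordinates. Conditionally, $Z$ is therefore a Rademacher sum with variance $\bar W/\Delta^2$, where $\bar W=\Delta^2\sum_iK_i^2\bar Z_i^2$.

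*Step 2: its variance is concentrated.* Let $W=\sum W_j$, summed over the cells that meet the support of $K((\cdot-x_0)/h)$. There are at most $\mathsf k$ of them. Jensen's inequality gives $\bar W\le\mathbb E[W\mid X,e]$.

Since $n\ell^dH(\Delta)\le1$, each exponential moment of $M_j$ is bounded by a constant. The variable $W_j$ depends only on the observations in patch $j$ and on the $U_{j'}$ with $\|j'-j\|_\infty\le1$. Given $X$, the variables $W_j$ and $W_{j'}$ are thus independent when $\|j-j'\|_\infty\ge3$. Lemma 5 now yields
$$\mathbb E\big(W-\mathbb E[W\mid X]\big)^2\le C\mathsf k,\qquad\mathbb E[W\mid X]\le C\sum_je^{CM_j}.$$
For disjoint patches, the multinomial generating function shows that $\mathrm{Cov}(e^{CM_j},e^{CM_{j'}})\le0$. The last sum therefore has mean and variance at most $C\mathsf k$. Hence, for some constant $C_2$,
$$\mathbb E(\bar W-C_2\mathsf k)_+^2\le\mathbb E(W-C_2\mathsf k)_+^2\le C\mathsf k. \tag{8}$$

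*Step 3: a differential inequality.* Put $v^2=2C_2\mathsf k/\Delta^2$, so that $v^2\le CNh^d$. Write $Z=Z'+Z''$, where $Z'=Z\,\mathbf 1\{\bar W\le2C_2\mathsf k\}$.

By Step 1, $\mathbb Ee^{tZ'}\le e^{t^2v^2/2}$ for all real $t$. By Jensen's inequality, $Z'$ contributes at most $vp\sqrt{2\ln(1/p)}$ to (7) in absolute value.

When $\bar W>2C_2\mathsf k$, we have $\bar W\le2(\bar W-C_2\mathsf k)^2/(C_2\mathsf k)$. So (8) gives $\mathbb E(Z'')^2\le C/\Delta^2\le Cv^2/\mathsf k$. By the Cauchy–Schwarz inequality, $Z''$ contributes at most $Cv\sqrt{p/\mathsf k}$.

It follows that $|p'|\le Cvp\sqrt{\ln(2/p)}$ wherever $p\ge1/\mathsf k$, which proves the proposition. ∎

**Proof of the lower bounds.** Let $1\le u\le\ln n$, $h=(u/N)^{1/(2\beta+d)}$ and $\theta=c_2h^\beta$. Since $\ell=N^{-1/(2\gamma+d)}$ and $\gamma<\beta$, we have $\mathsf k\ge n^{c}$. For an estimator $\tilde f$, let $\mathcal A=\{\tilde f\ge\theta/2\}$.

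If $\bar{\mathbb P}_\theta(\mathcal A)\le1/2$, then $R_{n,r}[\tilde f]\ge\frac12(\theta/2)^r$. Otherwise, since $\theta\sqrt{Nh^d}=c_2\sqrt u$, Proposition 2 gives
$$\bar{\mathbb P}_0(\mathcal A)\vee n^{-c}\ge e^{-Cu}. \tag{9}$$

For Theorem 1, take $u=1$. In either case $R_{n,r}[\tilde f]\ge c\theta^r\ge c\varphi_n^r$.

For Theorem 3, take $u=\epsilon\ln n$, with $\epsilon\le1$ so small that $C\epsilon<\min(c,\eta)$ in (9). Then (9) would give
$$\sup_s\mathbb E_{0,s}|\tilde f|^r\ge n^{-C\epsilon}(\theta/2)^r,$$
which contradicts the hypothesis for large $n$. Hence $R_{n,r}[\tilde f]\ge\frac12(\theta/2)^r$, and this is a constant multiple of $\phi_n^r$. ∎

## 7 Appendix

### 7.1 Proof of Lemma 1

Rescale so that $\Delta=1$. Both sides are linear in the law of $\zeta$, which is a mixture of centred uniform laws. So we may take $\zeta$ uniform on $[-a,a]$. For a shape $\psi$ and $I_t=(|a-t|,a+t)$,
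$$2a\,\mathbb E\psi(\zeta+t)=\int_{I_t}\psi,\qquad2a\,\mathbb E\psi^2(\zeta+t)=\int_{I_t}\psi^2+2\int_0^{(a-t)_+}\psi^2 .$$
Denote these two quantities by $\mu,v$ for $(\chi,t_0)$, and by $\mu^*,v^*$ for $(\chi^*,t)$.

Both $I_t$ and $I_{t_0}$ lie in $(a-2,a+2)$, so $\inf_{I_t}\chi^*\ge\sup_{I_{t_0}}\chi$. Their lengths are $2(a\wedge t)$ and $2(a\wedge t_0)$. Hence $\mu^*\ge t\mu/2$.

If $a>t$, then $\int_0^{a-t}(\chi^*)^2\le9\sum_{j<a-t+4}\chi_j^2$. At most nine of these indices satisfy $j\ge a+t-5$. For them, $\chi^*\ge\chi_j$ on $I_t$, so $\chi_j^2\le\chi_j\le\mu^*/(2t)$. The other indices satisfy $j+1<a-t_0$, so their squared heights sum to at most $v/2$. Whether or not $a>t$, we obtain
$$v^*\le\mu^*+81\mu^*/t+9v\le83\mu^*/t+9v .$$
Since $\lambda\le t/500$,
$$\lambda\mu^*-3\lambda^2v^*\ge\lambda\mu^*/2-27\lambda^2v\ge\lambda t\mu/4-27\lambda^2v\ge27\lambda^2(\mu-v).\qquad∎$$

### 7.2 Proof of Lemma 2

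Put $G_j=\sqrt{g(j\Delta)}$ and $a_j=G_j-G_{j+1}$. Let $\mathcal S$ be a set of indices $j\ge3$ with $a_j>0$ and $(j+1)\Delta\le B/16$. Let $\chi_j=0$ outside $\mathcal S$, and let
$$\frac{a_jG_j}{200\,G_{j-2}^2}\le\chi_j\le\frac{a_jG_j}{100\,G_{j-2}^2},\qquad j\in\mathcal S .$$

Take $|\eta|\le2\Delta/B$, $t\in[\Delta,3\Delta/2]$, and $z>0$ with $\chi(z)>0$. Multiplication by $e^{-\eta}$ moves $z\pm t$ by at most $\Delta/2$. Thus
$$z-2\Delta\le e^{-\eta}(z-t)\le z-\Delta/2,\qquad e^{-\eta}(z+t)\ge z+\Delta/2 .$$
By monotonicity,
$$\int_{j\Delta}^{(j+1)\Delta}[g(z-\Delta/2)-g(z+\Delta/2)]\,dz\ge\tfrac\Delta2(G_j^2-G_{j+1}^2)\ge\tfrac\Delta2a_jG_j .$$
Since $\frac12\le e^{-\eta}\le2$, the variable $\chi(e^\eta\xi+t)$ has mean at least $\frac\Delta4\sum\chi_ja_jG_j$ and second moment at most $4\Delta\sum\chi_j^2G_{j-2}^2$. Therefore
$$\mathcal E(\chi)\ge\frac{\Delta}{1600}\sum_{j\in\mathcal S}a_j^2\,\frac{G_j^2}{G_{j-2}^2}. \tag{10}$$

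Call $j\ge3$ *good* if $G_{j-2}\le5G_j$. An index $j\ge3$ that is not good satisfies
$$a_{j-2}+a_{j-1}>4G_j\ge4a_j. \tag{11}$$

(A) Take $B\ge32A$, and put $\Sigma=\Delta\sum_{(j+1)\Delta\le2A}a_j^2$. These $a_j$ sum to at least $\sqrt{g(0)}-\sqrt{g(A)}$, so the Cauchy–Schwarz inequality gives $\Sigma\ge c\Delta^2$.

If $z\le A$ lies in $(j\Delta,(j+1)\Delta]$, then $\sqrt{g(z)}-\sqrt{g(ze^\Delta)}\le a_j+\dots+a_{j+2A}$. By Assumption 1 and Minkowski's inequality, the range $z>A$ contributes at most $C\Delta^2$ to $H(\Delta)$. Hence $H(\Delta)\le C\Sigma$.

The indices $j\le2$ contribute $O(\Delta^3)$ to $\Sigma$, because $g$ is Lipschitz near $0$. By (11), the other indices that are not good contribute at most $\Sigma/4$. So the good indices carry at least $\Sigma/2$ for small $\Delta$. Apply (10) to those with $a_j>0$.

(B) One of the intervals meeting $[z_0-\Delta,z_0+\Delta]$ has $a_j\ge c\Delta^{(\alpha-1)/2}$. If $j$ is not good, (11) lets us replace it by $j-1$ or $j-2$ and at least double $a_j$. As $g$ is bounded on $[z_0/2,\infty)$, this process reaches a good index in $O(\ln(1/\Delta))$ steps. Take $B\ge32z_0$ and apply (10) to this index, with a dyadic height. That height is at least $ca_j/G_j\ge c\sqrt\Delta$.

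(C) Choose a dyadic $\Delta\le1$ with $g(3\Delta)>0$. Then $a_j>0$ for some $j\ge3$. Apply (10) to this index, with a dyadic height and $B$ large enough. ∎

### 7.3 Proof of Lemma 3

Take a smooth partition of unity on a grid of step $\ell=c\Delta^{1/\gamma}$. Use it to glue the Taylor polynomials of $s$ at the grid points into a function $\tilde s$. For small $c$, we have $|\tilde s-s|\le C\ell^\gamma\le\Delta/B$, and so $|\tilde s|\le B$.

Neighbouring Taylor polynomials differ by $O(\ell^\gamma)$ on a cube of side $\ell$, so their derivatives of order $k$ differ by $O(\ell^{\gamma-k})$. Their degree is less than $b$. By Leibniz's rule, the derivatives of $\tilde s$ of order $b$ are bounded by a dyadic $R\asymp\ell^{\gamma-b}$. This proves the approximation claim.

Let $Q$ have side $h$. Write each function of the class defining $\mathcal N$ as a Taylor polynomial of degree $b-1$ plus a remainder. After rescaling $Q$ to the unit cube, the remainders lie in a ball of $C^b$ of radius $CRh^b$. By the Kolmogorov–Tikhomirov theorem [17, Theorem 2.7.1], the unit ball of $C^b([0,1]^d)$ has sup-norm $\epsilon$-entropy at most $C\epsilon^{-d/b}$.

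The remainders thus contribute at most $C(Rh^b/\Delta)^{d/b}\le C|Q|\Delta^{-d/\gamma}$ to $\ln|\mathcal N|$. The polynomials are bounded by $B+CR$ and contribute at most $C\ln(2/\Delta)$. ∎

### 7.4 Proof of Lemma 4

(a) By (3), there are $Q$ and $\omega$ with $\omega(P-P_f)\ge\delta+b_h$ on $Q$. Then $\omega(f-(P-\omega\delta))\le0$ on $Q$, and Proposition 1(a) applies.

(b) Take $B$ from Lemma 2 and $R$ from Lemma 3. In cases (A) and (B), put $\Delta_n=N^{-\gamma/(2\gamma+d)}$ and choose a dyadic $\Delta\in[C_0\Delta_n,2C_0\Delta_n]$. These two lemmas give
$$m\ge c\,h^d\Delta_n^{-d/\gamma},\qquad\ln(1+|\mathcal X||\mathcal N|)\le C\big(C_0^{-d/\gamma}h^d\Delta_n^{-d/\gamma}+\ln n\big),$$
with $c,C$ independent of $C_0$. Since $\gamma<\beta$, the quantity $h^d\Delta_n^{-d/\gamma}$ exceeds a positive power of $n$. For a large constant $C_0$ and large $n$, we therefore have
$$\ln(1+|\mathcal X||\mathcal N|)\le m/8,\qquad m/\Delta^2\ge cNh^d,\qquad\delta/\Delta\to0. \tag{12}$$
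In case (C), take the constant $\Delta$ of Lemma 2. Then $m\ge cnh^d$ and the entropy is $O(\ln n)$, so (12) holds again.

Let $\lambda$ be the largest dyadic number not exceeding $e^{-B}\delta/(1000\Delta)$. For large $n$, all of $\Delta,\lambda,B,R$ belong to $\mathbb D$. By (12), $\lambda^2m\ge c_1Nh^{2\beta+d}\ge u$ for a suitable $c_1$.

On $V_h$ we have $\delta/2\le\omega(f-(P-\omega\delta))\le3\delta/2$, so Proposition 1(b) applies. Each of the $2q^d$ tests fails with probability at most $e^{-m/8}+e^{-5u}\le2e^{-u}$. ∎

### 7.5 Proof of Lemma 5

Condition on $X$ and on all the coefficients except $U_j$. Fix $i$ with $X_i$ in cell $j$. Then $e_i$ is a known multiple of $\zeta_i=e^{\Delta U_j}\xi_i$, with a factor in $[\frac12,2]$. Let $p_a$ be the density of the other errors $e'=(e_l)_{l\ne i}$ given $U_j=a$.

*Step 1: a larger scale dominates a smaller one.* We claim that
$$\int p_a^8\,p_{a'}^{-7}\,de'\le e^{CM_j},\qquad-1\le a\le a'\le1. \tag{13}$$
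The integral is a product over the observations in patch $j$. Each factor is $\mathbb E\mathcal L^8$, where $\mathcal L$ is the likelihood ratio of $\xi$ with respect to $e^t\xi$ for some $t\in[0,2\Delta]$, and the expectation is under the latter law.

By unimodality, $\mathcal L\le e^t\le2$ and $\mathbb E\mathcal L=1$. On $[0,2]$ we have $x^8\le1+8(x-1)+C(\sqrt x-1)^2$. By (4),
$$\mathbb E(\sqrt{\mathcal L}-1)^2\le4H(t)+Ct^2\le CH(\Delta).$$
So each factor is at most $1+CH(\Delta)$, which proves (13).

Put $w(a)=\pi(a)e^{-\Delta a}p_a(e')$ and $\bar w(a)=\int_a^\infty w$. Jensen's inequality for $x\mapsto x^{-7}$ and (13) give
$$\int\frac{w(a)^8}{\bar w(a)^7}\,de'\le C\,\frac{\pi(a)^8}{(\int_a^1\pi)^7}\,e^{CM_j}\le Ce^{CM_j}. \tag{14}$$
Here and below, $0/0=0$.

*Step 2: the score of one observation.* Write $g(y)=\nu([y,\infty))$ for $y>0$, where $\nu$ is a finite positive measure. The joint density of $(\zeta_i,e')$ is even in its first argument. For $y>0$, it equals
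$$F(y,e')=\int\bar w(a_\rho)\,\nu(d\rho),\qquad a_\rho=\Delta^{-1}\ln(y/\rho).$$
It is nonincreasing in $y>0$ and continuous at $0$. By Tonelli's theorem it is absolutely continuous, with
$$|\partial_yF|=\frac1{y\Delta}\int_{I_y}w(a_\rho)\,\nu(d\rho),\qquad I_y=[ye^{-\Delta},ye^\Delta).$$
Also $\iint|\partial_yF|\le4g(0)$. This proves the first assertion of the lemma.

Put $\kappa(y)=\nu(I_y)/g(ye^{-\Delta})$. The function $\rho\mapsto\bar w(a_\rho)$ takes its maximal value at every $\rho\ge ye^\Delta$. Hence $\int_{I_y}\bar w\,d\nu\le\kappa F$. Define $\eta=(\kappa F)^{-1}\int_{I_y}w\,d\nu$. Hölder's inequality and (14) yield
$$\int\eta^8F\,de'\le\frac1{\kappa(y)}\int_{I_y}\!\int\frac{w^8}{\bar w^7}\,de'\,d\nu\le Ce^{CM_j}g(ye^{-\Delta}). \tag{15}$$
Let $\eta_i$ and $D_i$ be the values of $\eta$ and of $\kappa(y)/y$ at $y=|\zeta_i|$. Then $\Delta|Z_i|\le2D_i\eta_i$.

For $y\le1/(2A)$, Assumption 1 gives $\kappa(y)\le Cy\Delta$. For all $y$, we have $\kappa(y)\le1$ and
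$$\kappa^2(y)\,g(ye^{-\Delta})\le4\Big(\sqrt{g(ye^{-\Delta})}-\sqrt{g(ye^\Delta)}\Big)^2 .$$
Together with (4), this gives
$$D_i\le C,\qquad\int_0^\infty\frac{\kappa^2(y)}{y^2}\,g(ye^{-\Delta})\,dy\le CH(\Delta). \tag{16}$$

*Step 3: summing over the cell.* The sums below run over the observations in cell $j$. By (15) and (16),
$$\mathbb E\sum_iD_i^2\eta_i^8\le CM_je^{CM_j}.$$
Given $U_j$ as well, the $D_i$ are independent and bounded, and the density of $\zeta_i$ at $y$ is at most $2g(ye^{-\Delta})$. So (16) gives $\mathbb E[D_i^2\mid U_j]\le CH(\Delta)$, and hence $\mathbb E\exp(\sum_iD_i^2)\le e^{CM_j}$.

Finally, Hölder's inequality gives
$$W_j^2\le16\Big(\sum_iD_i^2\Big)^{3/2}\Big(\sum_iD_i^2\eta_i^8\Big)^{1/2}\le8\Big(\sum_iD_i^2\Big)^3+8\sum_iD_i^2\eta_i^8 .$$
Taking expectations proves the lemma. ∎
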